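# Edge-Sparse Anomalies of Arbitrary Rank in Signed Network Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The signed network embedding model of Zhang and Wang describes departures from structural balance by a sparse positive semidefinite matrix, and its squared-error bound grows quadratically in the rank $K$ of that matrix. This paper determines the true dependence on $K$ when the matrix has at most $k^2$ nonzero entries. We consider dense networks on $n$ nodes with a known smooth link and bounded embeddings. The balance structure is unknown, well conditioned, of fixed dimension and orthogonal to the anomalies, and $k/n$ is at most a small constant. When the anomaly matrix has trace $O(k)$, as in the original model, the minimax squared Frobenius risk has exact order
$$k\min\{K,\sqrt k\}+\min\{\sqrt K\,k\ell,\ k^{4/3}\ell^{2/3},\ k^2\},\qquad \ell=\log(en/k),$$
for every $K$. Without the trace restriction, the risk is $\min\{Kk,(Kk^4)^{1/3},k\sqrt n\}$ up to a factor $\log n$. In that case, if the number of nonzero entries is of order $k^2$, anomalies of every fixed size can be detected consistently if and only if $k^2\gg\min\{K\log^2n,\ n\log n\}$. Without positive semidefiniteness, detection fails already at rank two whenever $k^2\le n$. The estimators attaining the upper bounds are not computationally efficient.

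## 1 Introduction

A signed network records whether each pair of objects is friendly, hostile or unrelated. Balance theory (Heider, 1946; Davis, 1967) predicts that such a network splits into friendly groups that oppose one another, and statistical models have been built around this prediction (e.g., Chen et al., 2026). Edges that contradict it, such as a quarrel inside an alliance, are often of interest in their own right.

Zhang and Wang (2022) model both features. Their edges are driven by a matrix $L+S$, where $-L$ is a Euclidean distance matrix describing balance and $S=AA^\top$ is an anomaly matrix of rank at most $K$. With anomaly rate $a_n$ and $k=na_n$, they assume that $S$ has about $k^2$ nonzero entries and trace $O(k)$. Their Theorem 2 bounds $\|\widehat S-S\|_F^2$ by a multiple of $K^2n^2/k$. Their Theorem 4 controls false discoveries when the nonzero entries of $S$ are much larger than $Kn/k^{3/2}$. For anomalies of constant size, this requires $na_n^3\gg K^2$.

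The dependence on $K$ matters, because unrelated anomalies are orthogonal and each of them uses its own dimension. A hundred separate disputes require rank at least a hundred. Moreover, the model restricts the number of anomalous *edges*. It does not prescribe how many nodes are involved or how the edges are arranged.

Existing theory does not cover this combination. For a general entrywise sparse component, the squared error is proportional to the number of nonzero entries (Klopp et al., 2017), which gives no consistency. Max-norm methods (Cai and Zhou, 2013) allow arbitrary rank but do not use sparsity. The closest statistical result is that of Yang et al. (2016), who obtain the rate $NK+N\log(en/N)$, up to a logarithm, for a rank-$K$ matrix supported on $N$ rows and columns in Gaussian noise. Our matrices can have $N\asymp k\sqrt K$ nonzero rows, so that rate would grow like $K^{3/2}k$.

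This paper makes three contributions, under the conditions of Section 3. First, with trace $O(k)$, we find the minimax rate and the detection threshold up to constants for all ranks. Both stop deteriorating once $K$ reaches $\min\{\sqrt k,(k/\ell)^{2/3}\}$. Second, we remove the trace restriction. A regime with rate $(Kk^4)^{1/3}$ then appears, and we locate the exact boundary for detecting anomalies of constant size. No rank assumption is needed once the average number of anomalous edges per node is much larger than $\log n$. Third, we show by example that low rank cannot substitute for positive semidefiniteness.

The main tool is a Cholesky elimination that visits nodes in order of increasing degree and skips unproductive pivots. Choosing a basis in this order is an idea of Golovnev et al. (2018), who used it to count sparse low-rank matrices over finite fields. Tracking the residual trace is standard for pivoted Cholesky (Harbrecht et al., 2012). The new step is to retain only the forward entries of each pivot and to charge them to a degree-weighted trace. This describes the whole matrix economically, whatever its rank and degree sequence.

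Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 constructs the least favorable networks. Section 5 discusses what remains open. All proofs are in the Appendix.

For a matrix $X$, we write $\|X\|_0$ for the number of nonzero entries, $\|X\|_F$ for the Frobenius norm and $\|X\|_{2\to\infty}$ for the largest row norm. Let $J_n=I_n-\mathbf 1\mathbf 1^\top/n$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the quantities declared fixed in Section 3, and $c$ denotes a sufficiently small constant of this kind.

## 2 Signed Network Embedding

### 2.1 Embedding Model

We observe a symmetric matrix $Y$ whose entries $y_{ij}\in\{-1,0,1\}$, $i\le j$, are independent, with
$$\Pr(y_{ij}\ge0)=f(d_0+m_{ij}),\qquad \Pr(y_{ij}=1)=f(d_1+m_{ij}).$$
Here $M=(m_{ij})=L(B)+S$, where
$$L(B)_{ij}=-\|\beta_i-\beta_j\|^2,\qquad S=(s_{ij})=AA^\top .$$
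The matrix $B\in\mathbb R^{n\times K_1}$ has rows $\beta_i$, and $A\in\mathbb R^{n\times K}$. Both have row norms at most $C$, so $|m_{ij}|\le5C^2$.

On $[-5C^2,5C^2]$, let $\mu(x)=f(d_0+x)+f(d_1+x)-1$, and extend $\mu$ affinely with the boundary slopes. Applying $\mu$ entrywise, we have $\mathbb EY=\mu(M)$.

### 2.2 Estimation Formulation

For a set $\mathcal N$ of symmetric matrices, define the seminorm
$$\|X\|_{\mathcal N}=\sup_{T\ne T'\in\mathcal N}\frac{\langle X,T-T'\rangle}{\|T-T'\|_F}\le\|X\|_F .$$
Given an offset matrix $O$, let $\operatorname{fit}(O,\mathcal N)$ be an element $T\in\mathcal N$ that minimizes $\|Y-\mu(O+T)\|_{\mathcal N}$ to within $1$. This is a minimum distance estimator in the spirit of Yatracos (1985).

Let $\mathcal M$ be a set of candidate anomaly matrices, called a sieve. Let $\gamma$ be the constant in Condition C2 below. The estimator has three steps.

1. Compute $\widehat M=\operatorname{fit}(0,\{L(B')+T:B'\in\mathbb R^{n\times K_1},\,T\in\mathcal M\})$.
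2. Let $\varphi(x)$ equal $0$ for $x\le\gamma n$, equal $x$ for $x\ge2\gamma n$, and be linear in between. Applying $\varphi$ to eigenvalues, let $\widehat B$ minimize $\|2B'B'^\top-\varphi(J_n\widehat MJ_n)\|_F$ over $\|B'\|_{2\to\infty}\le C$.
3. Return $\widehat S=\operatorname{fit}(L(\widehat B),\mathcal M)$.

To detect anomalies of size at least $\eta$, we report the pairs with $|\widehat s_{ij}|>\eta/2$.

### 2.3 Sparse Elimination

The sieves come from the following procedure. Let $S$ be positive semidefinite, and let $g_i$ be the number of nonzero entries in its $i$th row. Order the nodes so that $g_1\le\dots\le g_n$, and fix thresholds $0\le\tau_1\le\dots\le\tau_n$.

Start from the residual $Q=S$ and visit $i=1,\dots,n$. If
$$\sum_{j\ge i}Q_{ij}^2>\tau_iQ_{ii},\tag{1}$$
call $i$ a *pivot*, record $\tilde v=Qe_i/\sqrt{Q_{ii}}$, and replace $Q$ by $Q-\tilde v\tilde v^\top$.

Let $p_1<\dots<p_r$ be the pivots and $\tilde v_1,\dots,\tilde v_r$ the recorded vectors. Obtain $v_l$ from $\tilde v_l$ by setting the coordinates $j<p_l$ to zero. The output is
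$$S^\circ=\sum_{l=1}^rv_lv_l^\top .$$
The *pattern* of the run consists of the pivots and the sets
$$F_l=\{j\ge p_l:s_{jp_l}\ne0\},\qquad U_l=\{j\ge p_l\}\cap(F_1\cup\dots\cup F_r).$$
Let $x_l$ be column $p_l$ of $S$ with the coordinates outside $F_l$ set to zero, and let $\Pi_l$ be the coordinate projection onto $U_l$.

## 3 Theory

The quantities $f,d_0,d_1,C,K_1$ and $0<\gamma\le C^2/(2K_1)$ are fixed, and $n$ is large. The parameters $k$, $t$ and $K$ are known and may vary freely with $n$ subject to
$$32\le k\le\gamma n/C^2,\qquad k\le t\le n,\qquad 1\le K\le\min\{n,k^2\}.$$
We write $\ell=\log(en/k)$.

**Condition C1.** The link $f$ is known and continuously differentiable, with $0<f<1$ and $f'>0$. The intercepts $d_1<d_0$ are known and finite.

**Condition C2.** $\|B\|_{2\to\infty}\le C$, $\|A\|_{2\to\infty}\le C$, $\mathbf 1^\top B=0$, $\mathbf 1^\top A=0$, $B^\top A=0$, and $\lambda_{\min}(B^\top B)\ge\gamma n$.

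**Condition C3.** $\|S\|_0\le k^2$ and $\operatorname{tr}S\le C^2t$.

Condition C1 covers the logit and probit links. Conditions C2 and C3 with $t\asymp k$ follow from Conditions A1–A3 and A5 of Zhang and Wang (2022), after rescaling $a_n$ by a constant. Taking $t=n$ removes the trace restriction. Taking $K=\lfloor\min\{n,k^2\}\rfloor$ removes the rank restriction, since the rank is at most the number of nonzero diagonal entries.

We omit their assumption that every eigenvalue of $A^\top A$ is of order $k$, which is incompatible with trace $O(k)$ when $K$ grows. Both our upper and our lower bounds concern the class without this assumption.

Lemma 1 describes the output of the elimination.

**Lemma 1.** *Let $S$ be positive semidefinite with $\|S\|_0\le k^2$, and put $V=\sum_i\tau_is_{ii}$.*

*(a) We have $r\le\operatorname{rank}S$, $\ \sum_l\tau_{p_l}^2\le V$, and $\|S-S^\circ\|_F^2\le2V$.*

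*(b) We have $|F_l|\le g_{p_l}$, and*
$$U_1\supseteq\dots\supseteq U_r,\qquad U_1=\bigcup_lF_l,\qquad F_l\subseteq U_l,\qquad |F_l|\,|U_l|\le k^2.\tag{2}$$

*(c) There are scalars $u_{lm}$ such that $v_l=\Pi_l\sum_{m\le l}u_{lm}x_m$. Also, $v_l$ is a scalar multiple of a vector, supported on $U_l$, whose entries are polynomials of degree at most $l$ in $x_1,\dots,x_l$. These polynomials depend only on the pattern.*

By (2), $|F_l|\le k$. Taking all $\tau_i=0$ shows that $S$ is determined by its pattern and at most $Kk$ of its entries, although it may have of order $k\sqrt K$ nonzero rows.

We now turn to estimation. Under Condition C1, let
$$\mathcal R(K,t)=\inf_{\widehat S}\sup\mathbb E\|\widehat S-S\|_F^2,$$
where the supremum is over $(B,A)$ satisfying C2 and C3. Define
$$\Phi=k\min\{K,\sqrt k\}+\min\{\sqrt K\,k\ell,\ k^{4/3}\ell^{2/3},\ k^2\},$$
$$\Psi(\lambda)=\min\{Kk\lambda,\ (Kk^4\lambda^2)^{1/3},\ k\sqrt{t\lambda}\}.$$

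**Theorem 1.** *If $t\le\kappa k$ for a fixed $\kappa\ge1$, then $\mathcal R(K,t)\asymp\Phi$.*

**Theorem 2.** *For every $t\in[k,n]$, we have $\Psi(1)\lesssim\mathcal R(K,t)\lesssim\Psi(\log n)\le\Psi(1)\log n$.*

When $k\ge\ell^4$, Theorem 1 gives three regimes.

| Rank | $K\le\ell^2$ | $\ell^2\le K\le\sqrt k$ | $K\ge\sqrt k$ |
|---|---|---|---|
| Minimax risk | $\sqrt K\,k\ell$ | $Kk$ | $k^{3/2}$ |

For bounded $K$ this is the familiar row-sparse rate $k\ell$. For larger $K$, it grows more slowly than the row-sparse rate and then stops growing. When $\ell\le k\le\ell^4$, the risk saturates at $k^{4/3}\ell^{2/3}$ instead. In Theorem 2 with $t=n$, the rate $(Kk^4)^{1/3}$ applies for $\sqrt k\le K\le n^{3/2}/k$.

For anomaly detection we add a condition on the signal.

**Condition C4.** $\|S\|_0\ge k^2/512$, and every nonzero entry satisfies $|s_{ij}|\ge\eta$.

Let $E$ be the support of $S$. For an estimate $\widehat E$, put
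$$\mathrm{FDP}=\frac{|\widehat E\setminus E|}{\max\{|\widehat E|,1\}},\qquad \mathrm{FNP}=\frac{|E\setminus\widehat E|}{|E|}.$$
Let $\mathcal D(K,t,\eta)=\inf_{\widehat E}\sup\mathbb E(\mathrm{FDP}+\mathrm{FNP})$, with the supremum over C2–C4. Missed edges must be counted, since reporting nothing gives $\mathrm{FDP}=0$.

**Theorem 3.** *(a) $\mathcal D(K,t,\eta)\le4096\,\mathcal R(K,t)/(k^2\eta^2)$.*

*(b) $\mathcal D(K,t,\eta)\ge c$ whenever $\eta^2\le c\max\{\Phi,\Psi(1)\}/k^2$.*

With trace $O(k)$, the critical anomaly size is therefore $\sqrt\Phi/k$, up to constants. For anomalies of constant size, the boundary is exact for every $t$.

**Theorem 4.** *Let $\rho_n=k^2/\min\{K\log^2n,\ t\log n\}$. Then $\mathcal D(K,t,\eta)\to0$ for every fixed $\eta>0$ if and only if $\rho_n\to\infty$.*

For $t\asymp k$, the condition is $na_n\gg\log n$ at every rank, in place of $na_n^3\gg K^2$. With neither a rank nor a trace restriction, it is $na_n^2\gg\log n$.

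At $K=2$, Theorem 4 requires only $k\gg\log n$. The next result shows that this is due to positive semidefiniteness.

**Proposition 1.** *Let $K=2$ and $k^2\le n$. Replace $S=AA^\top$ by $S=A\operatorname{diag}(1,-1)A^\top$, and keep C1, C2, C4 and $\|S\|_0\le k^2$. Then the minimax detection risk is at least $c$ for all $\eta\le c$.*

All our lower bounds hold even when $B$ is known. It can be any block model that satisfies C2 and has at most $n/3$ distinct rows.

## 4 Least Favorable Networks

Fix such a $B$. One exists: use equally many copies of each vector $\pm Ce_j$, $j\le K_1$, and fewer than $2K_1$ zero rows. Its nodes contain at least $n/3$ disjoint pairs with equal embeddings.

Given a template $Z$ with at most $n/3$ rows, assign its $i$th row $z_i$ to the first node of pair $i$ and $-z_i$ to the second. Give all other nodes the zero vector. The resulting $A$ satisfies $\mathbf 1^\top A=0$ and $B^\top A=0$, and
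$$\|S\|_0=4\|ZZ^\top\|_0,\qquad \operatorname{tr}S=2\|Z\|_F^2 .$$

For $1\le\delta\le k$, set $h=\lceil\delta/32\rceil$ and $b=\max\{1,\lfloor k^2/(32h)^2\rfloor\}$. Since $k\ge32$, we have $h\le k/16$, and
$$\frac\delta{32}\le h\le\delta,\qquad b\le\frac{k^2}{\delta^2},\qquad bh\le\frac{k^2}{16\delta},\qquad \frac{k^2}{2048}\le bh^2\le\frac{k^2}{256}.\tag{3}$$
Each example consists of independent, uniformly random choices, which we call *slots*.

**Example 1 (unknown attitudes).** Suppose
$$\max\{1,k^2/t\}\le\delta\le k,\qquad 2\le x\le\min\{K\delta^2/k^2,\sqrt\delta\},\qquad \eta^2=cx/\delta.\tag{4}$$
Put $r=\lceil x/32\rceil$. The template has $b$ blocks in mutually orthogonal subspaces, each with an orthonormal basis $e_0,\dots,e_r$. For each $m=1,\dots,r$, a block contains a group of $\lfloor h/r\rfloor$ rows equal to $Ce_m$. It also contains $h$ hubs
$$z_i=\frac C2e_0+\frac\eta C\sum_{m=1}^r\omega_{im}e_m,\qquad \omega_{im}\in\{0,1\}.$$
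Each bit $\omega_{im}$ is a slot. It decides whether hub $i$ has anomalous edges to group $m$.

**Example 2 (unknown participants).** Suppose
$$\max\Big\{\frac k{\sqrt K},\frac{k^2}n\Big\}\le\delta\le k,\qquad \eta^2\le c\min\Big\{1,\ \frac{t^2\delta^2}{k^4},\ \frac{\log(en/\delta)}\delta\Big\}.\tag{5}$$
For each $m=1,\dots,b$, the template has $h$ anchor rows equal to $\sqrt\eta\,e_m$. There are $bh$ slots, each owning $\lfloor n/(4bh)\rfloor$ further rows. A slot chooses one of its rows and one index $m$, and sets that row to $\sqrt\eta\,e_m$. Its other rows are zero.

**Example 3 (an indefinite star).** One hub row equals $(C/\sqrt2)(1,1)$. There are $\lfloor k^2/8\rfloor$ slots, each owning two rows. A slot sets one of its rows to $(\eta/(\sqrt2C))(1,-1)$ and the other to zero. Under the form $\operatorname{diag}(1,-1)$, the hub has product $\eta$ with each chosen row, and all other products vanish.

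## 5 Discussion

Under edge sparsity, the cost of the anomaly rank is bounded, and positive semidefiniteness alone can make anomalies recoverable. Two questions remain. The bounds in Theorem 2 differ by a factor of at most $\log n$, and we have not determined the exact order for general $t$. Also, our estimators search over exponentially many patterns, so the results give no polynomial-time guarantee.

## Appendix A: Upper Bounds

**Proof of Lemma 1.** If $Q$ is positive semidefinite and $Q_{ii}=0$, then row $i$ vanishes and (1) fails. Each update is therefore well defined. It keeps $Q$ positive semidefinite, lowers its rank by one, annihilates row $i$, and increases no diagonal entry. In particular, $r\le\operatorname{rank}S$.

A pivot at $i$ decreases $\sum_j\tau_jQ_{jj}$ by
$$\sum_j\tau_j\frac{Q_{ij}^2}{Q_{ii}}\ge\tau_i\sum_{j\ge i}\frac{Q_{ij}^2}{Q_{ii}}\ge\tau_i^2 .$$
This quantity starts at $V$ and stays nonnegative, so $\sum_l\tau_{p_l}^2\le V$.

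For $j\ge i$, we have $s^\circ_{ij}=\sum_{l:p_l\le i}\tilde v_l(i)\tilde v_l(j)$. Hence $s_{ij}-s_{ij}^\circ$ is the residual entry $Q_{ij}$ just after node $i$ is visited. If $i$ is a pivot, these entries vanish. Otherwise their squares sum to at most $\tau_iQ_{ii}\le\tau_is_{ii}$. Summing over $i$ and using symmetry proves (a).

In (b), the inclusions and the bound $|F_l|\le g_{p_l}$ hold by definition. Every node in $U_l$ has degree at least $g_{p_l}$, so $|F_l||U_l|\le\sum_jg_j\le k^2$.

For (c), induction shows that $\tilde v_l$ is a linear combination of columns $p_1,\dots,p_l$ of $S$. For $j\ge p_l$ and $m\le l$, we have $s_{jp_m}=x_m(j)$, which vanishes outside $U_1$. This gives the first representation.

By the Schur complement formula, $\tilde v_l(j)$ is a scalar independent of $j$ times the minor of $S$ with rows $p_1,\dots,p_l$ and columns $p_1,\dots,p_{l-1},j$. For $j\in U_l$, the entries of this minor are $x_m(j)$ and $x_{\min(m,m')}(p_{\max(m,m')})$. This gives the second representation. ∎

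Call a set of symmetric matrices *$(P,\nu,\Gamma)$-algebraic* if it is the union of the images of at most $\Gamma$ polynomial maps, each of degree at most $\nu$ in at most $P$ real variables. We always take $P\ge1$ and $\nu\ge2$. Let $W=Y-\mu(M)$.

**Lemma 2.** *If $\mathcal N$ is $(P,\nu,\Gamma)$-algebraic, then $\mathbb E\|W\|_{\mathcal N}^2\lesssim P\log\nu+\log\Gamma$.*

**Proof.** We use the standard reduction of packing numbers to sign patterns. Warren's theorem (1968) states that $m\ge D$ real polynomials of degree at most $\nu$ in $D$ variables realize at most $(4e\nu m/D)^D$ sign vectors in $\{\pm1\}^m$.

The difference set $\mathcal N-\mathcal N$ is a union of at most $\Gamma^2$ polynomial images in $D=2\lceil P\rceil$ variables. Take $N$ nonzero elements of one image whose normalizations are pairwise more than $\epsilon$ apart, where $0<\epsilon\le2$. A Gaussian linear functional gives any two of them opposite signs with probability at least $\epsilon/\pi$.

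By a union bound, some $m=\lceil\max\{D,(2\pi/\epsilon)\log N\}\rceil$ functionals give all $N$ elements distinct sign vectors. Each functional is a polynomial in the parameters. Warren's theorem shows that $y=(\log N)/D$ satisfies
$$y\le\log\{4e\nu(1+2\pi y/\epsilon)\},$$
so $y\lesssim\log(4\nu/\epsilon)$. The normalized differences therefore have $\epsilon$-entropy $\lesssim\log\Gamma+P\log(4\nu/\epsilon)$.

The upper-triangular entries of $W$ are independent, centered and bounded. Thus $T\mapsto\langle W,T\rangle$ has sub-Gaussian increments in the Frobenius metric. Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6) bounds the supremum by a constant times the entropy integral plus $u$, with probability at least $1-2e^{-u^2}$. The entropy integral is $\lesssim(P\log\nu+\log\Gamma)^{1/2}$. Integrating the tail completes the proof. ∎

**Lemma 3.** *Let $\mathcal M$ be $(P,\nu,\Gamma)$-algebraic, and suppose each of its members has at most $P$ nonzero rows. Suppose C1–C3 hold and $\|S-S^\circ\|_F\le\Delta$ for some $S^\circ\in\mathcal M$. Then the estimator of Section 2.2 satisfies*
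$$\mathbb E\|\widehat S-S\|_F^2\lesssim H:=P\log\nu+\log\Gamma+\Delta^2 .$$

**Proof.** By C1, $\mu'$ is bounded above and away from zero. Let $\widehat T=\operatorname{fit}(O,\mathcal N)$ and $T\in\mathcal N$. Testing the seminorm against $\widehat T-T$ and using near-minimality gives
$$\begin{aligned}\|\widehat T-T\|_F&\lesssim\|\mu(O+\widehat T)-\mu(O+T)\|_{\mathcal N}\\&\le2\|W\|_{\mathcal N}+2\|\mu(M)-\mu(O+T)\|_{\mathcal N}+1.\end{aligned}\tag{6}$$
This inequality is deterministic, so $O$ may depend on $Y$.

*Step 1.* The set used in the first step is $(P+nK_1,\nu,\Gamma)$-algebraic. Applying (6) with $T=L(B)+S^\circ$, together with Lemma 2, gives
$$\mathbb E\|\widehat M-M\|_F^2\lesssim n\log\nu+H .$$

*Step 2.* By C2, $J_nMJ_n=2BB^\top+S$, and the two summands have orthogonal ranges. The nonzero eigenvalues of the first are at least $2\gamma n$. Those of the second are at most $\|S\|_F\le C^2k\le\gamma n$. Hence $\varphi(J_nMJ_n)=2BB^\top$.

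For symmetric $X,X'$ with eigenpairs $(\lambda_i,\xi_i)$ and $(\lambda_j',\xi_j')$,
$$\|\varphi(X)-\varphi(X')\|_F^2=\sum_{i,j}(\varphi(\lambda_i)-\varphi(\lambda_j'))^2\langle\xi_i,\xi_j'\rangle^2\le4\|X-X'\|_F^2 .$$
The definition of $\widehat B$ now yields $\|\widehat B\widehat B^\top-BB^\top\|_F\le2\|\widehat M-M\|_F$.

Lemma 5.4 of Tu et al. (2016) provides an orthogonal matrix $G$ with
$$\|\widehat B-BG\|_F^2\le\frac{\|\widehat B\widehat B^\top-BB^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(B^\top B)} .$$
Writing $\epsilon_i$ for the row norms of $\widehat B-BG$, we obtain $\mathbb E\sum_i\epsilon_i^2\lesssim\log\nu+H/n$.

*Step 3.* We have $|L(\widehat B)_{ij}-L(B)_{ij}|\le4C(\epsilon_i+\epsilon_j)$. So for every $U\subseteq[n]$,
$$\sum_{i,j\in U}\big(L(\widehat B)_{ij}-L(B)_{ij}\big)^2\le64C^2|U|\sum_i\epsilon_i^2 .$$
Each difference of members of $\mathcal M$ is supported on some $U\times U$ with $|U|\le\min\{2P,n\}$. Therefore
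$$\mathbb E\|\mu(M)-\mu(L(\widehat B)+S^\circ)\|_{\mathcal M}^2\lesssim\Delta^2+\min\{P,n\}(\log\nu+H/n)\lesssim H .$$
Apply (6) with $O=L(\widehat B)$ and $T=S^\circ$, and use Lemma 2 again. ∎

**Proof of the upper bound in Theorem 1.** If $k<\ell$, then $\Phi\ge k^2$, and the zero estimator has risk at most $C^4k^2$. Assume $k\ge\ell$, and put
$$r_*=\min\{\sqrt k,(k/\ell)^{2/3}\}\ge1,\qquad r=\min\{K,\lceil r_*\rceil\}.$$

Consider all systems $(F_l,U_l)_{l\le r}$ satisfying (2), with empty sets allowed. Let $\mathcal M$ consist of all matrices $\sum_lv_lv_l^\top$ with $v_l=\Pi_l\sum_{m\le l}u_{lm}x_m$, where the $u_{lm}$ are arbitrary and $x_m$ is any vector supported on $F_m$. Each system gives a polynomial map of degree $4$ in at most $rk+r^2\le2rk$ variables.

We count the systems. The sets with $|F_l|\le k/\sqrt r$ cover at most $k\sqrt r$ nodes. All the others lie in $U_{l_0}$, where $l_0$ is the first index with $|F_{l_0}|>k/\sqrt r$, and $|U_{l_0}|\le k\sqrt r$ by (2). Hence
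$$|U_1|\le2k\sqrt r .$$
There are thus at most $(en/k)^{2k\sqrt r}$ choices of $U_1$. Given $U_1$, the nested sets have at most $r^{2k\sqrt r}\le e^{2rk}$ choices.

Now fix $U_l$, and write $|U_l|=zk$. If $z\le1$, there are at most $2^k$ choices of $F_l$. If $z>1$, then $|F_l|\le k/z$, and there are at most $(ez^2)^{k/z}\le e^{2k}$ choices. Altogether,
$$\log\Gamma\le2\sqrt r\,k\ell+4rk .$$
Every member of $\mathcal M$ has at most $2k\sqrt r\le2rk$ nonzero rows.

If $r=K$, Lemma 1 with $\tau_i=0$ shows that $S\in\mathcal M$. Otherwise take $\tau_i=C^2t/r$ for all $i$. Then $V\le C^4t^2/r$, so there are at most $r$ pivots. Hence $S^\circ\in\mathcal M$ and $\|S-S^\circ\|_F^2\le2C^4t^2/r$. Lemma 3 gives
$$\mathcal R(K,t)\lesssim rk+\sqrt r\,k\ell+\frac{k^2}r\,1_{\{r<K\}} .$$

The first two terms are $\lesssim\Phi$ by the choice of $r$. If $r<K$, then $K>r_*$ and $k^2/r\le k^2/r_*$. The last quantity equals the first term of $\Phi$ when $r_*=\sqrt k$, and the second term when $r_*=(k/\ell)^{2/3}$. ∎

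**Proof of the upper bound in Theorem 2.** Put $\lambda=\log n$. If $\Psi(\lambda)\ge k^2$, use the zero estimator. Otherwise, inspecting the three terms of $\Psi$ shows that $k>\lambda$ and hence $\Psi(\lambda)\ge\lambda$.

We first choose thresholds such that
$$V\le C^2\Psi(\lambda),\qquad \sum_l|F_l|\le N:=(1+C^2)\Psi(\lambda)/\lambda .\tag{7}$$
If $\Psi(\lambda)=Kk\lambda$, take $\tau_i=0$. Then $V=0$ and $\sum_l|F_l|\le Kk$.

In the other two cases, take $\tau_i=\sqrt{\lambda g_i}\,1_{\{g_i>D\}}$ for a cutoff $D\ge0$. There are at most $K$ pivots, and those with $g_{p_l}>D$ satisfy $g_{p_l}=\tau_{p_l}^2/\lambda$. Lemma 1 gives
$$\sum_l|F_l|\le KD+V/\lambda .$$

- If $\Psi(\lambda)=(Kk^4\lambda^2)^{1/3}$, take $D=(k^2/K)^{2/3}\lambda^{-1/3}$. Then $KD=\Psi(\lambda)/\lambda$ and $V\le C^2k^2\sqrt{\lambda/D}=C^2\Psi(\lambda)$.
- If $\Psi(\lambda)=k\sqrt{t\lambda}$, take $D=0$. By Cauchy–Schwarz, $V\le\sqrt\lambda\,k(\sum_is_{ii}^2)^{1/2}\le C^2k\sqrt{t\lambda}$.

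This proves (7).

Consider all patterns the elimination can produce with $\sum_l|F_l|\le N$. Such a pattern is specified by listing, for each $l$ and each $j\in F_l$, the quadruple $(l,p_l,j,\max\{m:j\in U_m\})$. There are therefore at most $(n^4+1)^N$ of them.

For each pattern, use the second representation in Lemma 1(c), with the scalars and the entries of $x_l$ on $F_l$ as free variables. This gives a $(2N,\,2n+2,\,(n^4+1)^N)$-algebraic sieve. It contains $S^\circ$, and its members have at most $N$ nonzero rows. Lemma 3 gives $\mathcal R(K,t)\lesssim N\log n+V\lesssim\Psi(\lambda)$. ∎

**Proof of Theorem 3(a).** Let $n_+$ and $n_-$ be the numbers of false positives and false negatives after thresholding $\widehat S$ at $\eta/2$. Then $n_++n_-\le4\|\widehat S-S\|_F^2/\eta^2$. If $\widehat E$ is nonempty,
$$\mathrm{FDP}=\frac{n_+}{n_++|E|-n_-}\le\frac{n_++n_-}{n_++|E|}.$$
In every case, $\mathrm{FDP}+\mathrm{FNP}\le2(n_++n_-)/|E|$. Now use $|E|\ge k^2/512$. ∎

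## Appendix B: Lower Bounds

**Lemma 4.** *Let $\omega$ be uniform on $[q]^N$, $q\ge2$. Let $S(\omega)$ be anomaly matrices with entries in $[-C^2,C^2]$ that belong to the parameter class with probability at least $7/8$. Suppose there are disjoint sets of positions $E_1,\dots,E_N$ and a number $w$ with $k^2/4096\le Nw\le2k^2$ such that, for each $u$:*

*(i) the support of $S(\omega)$ within $E_u$ depends only on $\omega_u$, and distinct values of $\omega_u$ give supports differing in at least $w$ positions;*

*(ii) there is a symmetric matrix $S_u$ with entries in $[-C^2,C^2]$, not depending on $\omega_u$, such that $\mathbb E\|S(\omega)-S_u\|_F^2\le c\log q$.*

*Then the minimax detection risk over the class is at least $2^{-17}$.*

**Proof.** On $[-5C^2,5C^2]$, the three edge probabilities are Lipschitz and bounded away from zero. Bounding Kullback–Leibler divergence by $\chi^2$ divergence entry by entry gives
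$$\mathrm{KL}(P_S\|P_{S'})\lesssim\|S-S'\|_F^2 .$$
Since the slots are independent, (ii) gives
$$I(\omega_u;Y)\le I(\omega_u;Y\mid\omega_{-u})\le\mathbb E\,\mathrm{KL}(P_{S(\omega)}\|P_{S_u})<\tfrac16\log q .$$
If some decoder of $\omega_u$ had error probability at most $1/4$, Fano's inequality would bound the conditional entropy of $\omega_u$ by $0.563+\frac14\log(q-1)\le\frac56\log q$. This contradicts the last display, so every decoder errs with probability more than $1/4$.

Given $\widehat E$, decode $\omega_u$ as the value whose support in $E_u$ is closest to $\widehat E\cap E_u$. Let $X$ be $w/2$ times the number of wrongly decoded slots. Then
$$X\le|\widehat E\triangle E|,\qquad X\le Nw/2\le k^2,\qquad \mathbb EX\ge Nw/8 .$$
Parameters outside the class contribute at most $Nw/16$ to $\mathbb EX$. Inside the class, $|E|\le k^2$, so
$$\mathrm{FDP}+\mathrm{FNP}\ge\frac{|\widehat E\triangle E|}{|\widehat E\triangle E|+k^2}\ge\frac X{2k^2}.$$
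The maximal risk is therefore at least $Nw/(32k^2)\ge2^{-17}$. ∎

**Lemma 5.** *Under either (4) or (5), $\mathcal D(K,t,\eta)\ge c$.*

**Proof.** We apply Lemma 4 to Examples 1 and 2, using (3) throughout. Template rows are identified with the first nodes of their pairs. Squared Frobenius distances between anomaly matrices are four times those between the matrices $ZZ^\top$.

*Example 1.* We have $r\le h$, $r+1\le x$ and $r\ge x/32$. Consequently,
$$r\eta^2\le c,\qquad h\eta^2/r\le32c .$$
The template has at most $2bh\le n/8$ rows and uses $b(r+1)\le K$ dimensions. For small $c$, its rows have norm at most $C$. Hence $\operatorname{tr}S\le4bhC^2\le C^2t$.

Within a block, hub–hub products are at least $C^2/4\ge\eta$. Every other nonzero product equals $\eta$ or $C^2$. Also $4bh^2\le\|S\|_0\le16bh^2$. Thus C2–C4 hold for every $\omega$.

For the slot $u=(i,m)$, let $E_u$ consist of the positions joining hub $i$ to group $m$ of its block. Then $q=2$, $N=bhr$ and $w=\lfloor h/r\rfloor$, so $bh^2/2\le Nw\le bh^2$.

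Obtain $S_u$ by setting $\omega_{im}=0$. In $ZZ^\top$, this changes at most $2w$ entries by $\eta$ and at most $2h$ entries by $\eta^2/C^2$. The squared change is $\lesssim h\eta^2/r+h\eta^4\lesssim c$. So (ii) holds once the constant in (4) is small enough.

*Example 2.* Here $bh\le n/16$, so the template has at most $n/16+n/4\le n/3$ rows. It uses $b\le K$ dimensions. By (5), its rows have norm at most $C$, and
$$\operatorname{tr}S=4bh\eta\le k^2\eta/(4\delta)\le C^2t .$$
Every nonzero entry of $S$ has absolute value $\eta$.

The number $X_m$ of slots choosing index $m$ is binomial with mean $h$. Hence $\|S\|_0=4\sum_m(h+X_m)^2$ is always at least $4bh^2$, and its expectation is at most $20bh^2$. By Markov's inequality, C2–C4 hold with probability at least $1-20/256>7/8$.

Let $E_u$ consist of the positions joining the rows of slot $u$ to all anchors. Then $N=bh$, $w=2h$, and
$$q=b\lfloor n/(4bh)\rfloor\ge\max\{4,\ n/(8\delta)\}.$$
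In particular, $\log q\gtrsim\log(en/\delta)$.

Obtain $S_u$ by setting all rows of slot $u$ to zero. The expected squared change in $ZZ^\top$ is at most $(4h+1)\eta^2\le5\delta\eta^2$. So (ii) follows from (5). ∎

**Proof of Theorem 3(b).** The risk $\mathcal D$ is nonincreasing in $\eta$. It suffices to treat $\Psi(1)$ and the two terms $\Phi_1,\Phi_2$ of $\Phi$ separately.

*The term $\Psi(1)$.* Take
$$\delta=\min\{k,\max\{(k^2/K)^{2/3},k^2/t\}\},\qquad x=\min\{K,\sqrt\delta\}.$$
Then $\delta\ge\max\{1,k^2/t\}$. Moreover, $1\le x\le K\delta^2/k^2$: this is clear if $\delta=k$, and otherwise it follows from $\delta^{3/2}\ge k^2/K$. Also,
$$k^2x/\delta=\min\{Kk^2/\delta,\ k^2/\sqrt\delta\}\ge\Psi(1).$$
If $x\ge2$, apply Lemma 5 with (4). If $x<2$, note that $\delta\ge k/\sqrt K$, so (5) holds with $\eta^2=c/\delta\ge cx/(2\delta)$.

*The term $\Phi_1$.* Since $t\ge k$ and $(Kk^4)^{1/3}=(Kk)^{1/3}(k^{3/2})^{2/3}$, we have $\Phi_1\le\Psi(1)$.

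*The term $\Phi_2$.* Take $\delta=\min\{k,\max\{k/\sqrt K,\ k^{2/3}\ell^{1/3}\}\}$. Then
$$\delta^2/k^2\ge\min\{1,\ell/\delta\},\qquad \log(en/\delta)\ge\ell .$$
If $\delta\ge k^2/n$, then (5) holds with $\eta^2=c\min\{1,\ell/\delta\}\ge c\Phi_2/k^2$.

If $\delta<k^2/n$, then $k/\delta>n/k\ge\ell$. This forces $K>\ell^2$ and $k>\ell^4$. Hence $\Phi_2\le\min\{Kk,k^{3/2}\}=\Phi_1$, which has already been treated. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Take $\eta^2=c\max\{\Phi,\Psi(1)\}/k^2$. The two parts of Theorem 3 give $\mathcal R(K,t)\gtrsim k^2\eta^2$. ∎

**Proof of Theorem 4.** If $\rho_n\ge1$, then $\Psi(\log n)/k^2\le\rho_n^{-1/3}$. Theorems 2 and 3(a) give sufficiency.

Conversely, suppose $\rho_n\le\rho$ along a subsequence, where $\rho\ge1$ is fixed. Take $\delta=\max\{k/\sqrt K,\ k^2/t\}\le k$. Then $\delta\le\rho\log n$ and $t\delta/k^2\ge1$. For large $n$, we also have $\log(en/\delta)\ge\frac12\log n$. Thus (5) holds with the fixed value $\eta^2=c/(2\rho)$, and Lemma 5 bounds the risk away from zero along the subsequence. ∎

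**Proof of Proposition 1.** Use Example 3, with $N=\lfloor k^2/8\rfloor$ and $\eta\le c$. The template has $2N+1\le n/3$ rows of norm at most $C$, and $\|S\|_0=8N\in[k^2/2,k^2]$.

Let $E_u$ join the hub to the two rows of slot $u$, so that $q=w=2$. Deleting the chosen row of a slot changes $S$ by $8\eta^2$ in squared Frobenius norm. Lemma 4 applies. ∎
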